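\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{microtype}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tdist}{\mathsf{tdist}}
\newcommand{\infl}{\mathsf{Infl}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tO}{\widetilde{O}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{obs}[theo]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

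\title{Simple Testers for Sparse Functions over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tester for a function $f:\R^n\to\R$ can expect to see its values only up to some additive error $\eta$. Arora, Bhattacharyya, George John and Sen (2026) studied three notions of sparsity in this model, under the Gaussian $\ell_1$-distance: $k$-linear functions, $k$-sparse polynomials of degree $d$, and $k$-juntas. Their analysis draws on low-degree testing, anti-concentration of polynomials, perturbation of Hankel matrices, and intersecting families.

We give short, self-contained proofs for all three properties that use none of these tools. A single non-adaptive tester with $O(k+1/\eps)$ queries handles the first two, whatever the degree. Juntas take $\tO(k/\eps)$ queries. Both testers have one-sided error, and neither needs $\eta$ to shrink with the dimension. The original statements require two corrections: the boundedness assumption must control $f$ outside a ball too, with the bound entering the query complexity, and $\eta$ must be less than $\eps/2$. We prove that these corrections are necessary. For the truncated distance $\E\min\{|f-g|,1\}$, our bounds hold with no boundedness assumption.
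\end{abstract}

\section{Introduction}\label{sec:intro}

A property tester~\cite{BLR93,RS96,GGR98} reads a few values of a function and decides whether the function has a given property or is far from having it. Most of the theory concerns finite domains. For functions from $\R^n$ to $\R$, testers for linearity and low degree were developed in \cite{FY20,ABF23,AKM25}. Building on these, Arora, Bhattacharyya, George John and Sen~\cite{ABGS26} turned to sparsity. Their main result, stated as Theorems 5.1, 6.1 and 7.1 there, is that $k$-linear functions, $k$-sparse low-degree polynomials and $k$-juntas are testable with a number of approximate queries that does not depend on $n$. The purpose of this paper is to prove that result by elementary means.

\paragraph*{Our problem setting}
All functions are Borel measurable, and $\gamma$ denotes the standard Gaussian measure $\cN(\bm 0,I_n)$. A function $f$ is \emph{$\eps$-far} from a class $\cP$ if
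\[
\dist(f,g)\triangleq\E_{\bm x\sim\gamma}|f(\bm x)-g(\bm x)|\ge\eps\qquad\text{for all }g\in\cP .
\]

\begin{defi}[{$\eta$-approximate query, \cite[Definition 1.1]{ABGS26}}]
The algorithm names any point $\bm x\in\R^n$ and receives a number $\tf(\bm x)$ with $|\tf(\bm x)-f(\bm x)|\le\eta$. The errors may be chosen adversarially.
\end{defi}

A \emph{tester} for $\cP$ accepts members of $\cP$ and rejects $\eps$-far functions, each with probability at least $2/3$. It has \emph{one-sided error} if it never rejects a member of $\cP$. It is \emph{non-adaptive} if its query points do not depend on the answers.

\paragraph*{Boundedness}
The theorems of \cite{ABGS26} assume that $f$ is bounded in a ball of radius $2\sqrt n$ or $2d\sqrt n$. Read literally, they are false. The distance is an integral over all of $\R^n$, so a tall, thin spike outside the ball makes $f$ far from the property and cannot be found. The size of the bound also matters, and the range $\eps/2\le\eta<\eps$, which two of the theorems allow, has to be excluded. Theorem~\ref{thm:lower} proves these three assertions. We therefore use the following form of the assumption.

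\begin{defi}[Bounded function]\label{def:bounded}
A function $f$ is \emph{$(M,\tau)$-bounded} if $\E_{\bm x\sim\gamma}\max\{|f(\bm x)|-M,0\}\le\tau$.
\end{defi}

This holds if $|f|\le M$ in the ball and the integral of $|f|$ outside the ball is at most $\tau$. It also covers many functions that are large inside the ball. For instance, if $\Pr[|f|>t]\le 2e^{-t/C}$ for all $t$, then $M=C\ln(2C/\tau)$ suffices in every dimension. Our testers are given $M$ and $\tau$, and $\tau$ may be a constant fraction of $\eps$.

There are two other natural ways to repair the statements. One can keep the assumption $|f|\le M$ in the ball and integrate the distance over the ball only. Or one can drop the assumption and truncate $|f-g|$ at $1$. Our proofs cover these as well (Remark~\ref{rem:ball}, and Theorems~\ref{thm:sparse} and~\ref{thm:junta}).

\paragraph*{Choice of Reference Distribution}
We state everything for $\gamma$. The polynomial tester works unchanged for any known distribution on $\R^n$, and the junta tester for any known product distribution.

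\section{Our results}\label{sec:results}

Throughout this section, $k,d\ge1$ are integers, $\eps\in(0,1)$, $M\ge 1$ and $\eta,\tau\ge0$. As in \cite{ABGS26}, $\tO(\cdot)$ hides factors polylogarithmic in the parameters, here $k$, $M$ and $1/\eps$.

\subsection{Testing \texorpdfstring{$k$}{k}-linear functions}

\begin{defi}[$k$-linearity]
A function is \emph{$k$-linear} if it equals $\sum_{i=1}^n c_ix_i$ with at most $k$ of the real coefficients $c_i$ non-zero.
\end{defi}

Over $\mathbb{F}_2$, an optimal non-adaptive tester is due to Bshouty~\cite{Bsh23}. Over the reals, \cite[Theorem 5.1]{ABGS26} gives an adaptive tester with two-sided error and $\tO(k\log k+1/\eps)$ queries. It asks that $\eta$ be smaller than every non-zero $|f(\bm e_i)|$ by a factor of order $(nk)^2$. No such condition is needed.

\begin{theo}[see Theorem~\ref{thm:sparse}]\label{thm:lin-intro}
Suppose $\Delta\triangleq\eps-2\eta-2\tau>0$. Given $\eta$-approximate query access to an $(M,\tau)$-bounded function, $k$-linearity can be tested non-adaptively, with one-sided error, using $2k+\lceil 24M/\Delta\rceil$ queries.
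\end{theo}

\subsection{Testing \texorpdfstring{$k$}{k}-sparse low degree polynomials}

\begin{defi}[$k$-sparsity]
A polynomial is \emph{$k$-sparse} if it is a real linear combination of at most $k$ monomials. We write $\cP_{k,d}$ for the $k$-sparse polynomials on $\R^n$ of total degree at most $d$.
\end{defi}

Ben-Or and Tiwari~\cite{BT88} showed that $2k$ exact values determine a $k$-sparse polynomial. Grigorescu, Jung and Rubinfeld~\cite{GJR10} derived from this a sparsity test for polynomials over large finite fields. The tester of \cite[Theorem 6.1]{ABGS26} runs a noisy version of that test after a low-degree test. It has two-sided error, makes $\tO(d^5+d^2/\eps+dk^3)$ queries, and assumes $\eta<2^{-2^n}$.

\begin{theo}[see Theorem~\ref{thm:sparse}]\label{thm:sparse-intro}
Suppose $\Delta\triangleq\eps-2\eta-2\tau>0$. Given $\eta$-approximate query access to an $(M,\tau)$-bounded function, $\cP_{k,d}$ can be tested non-adaptively, with one-sided error, using $2k+\lceil 24M/\Delta\rceil$ queries.
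\end{theo}

\subsection{Testing \texorpdfstring{$k$}{k}-juntas}

\begin{defi}[$k$-junta]
A function is a \emph{$k$-junta} if its value is determined by some fixed set of at most $k$ coordinates. We write $\cJ_k$ for the class of $k$-juntas on $\R^n$.
\end{defi}

Over finite domains, juntas were shown to be testable by Fischer et al.~\cite{FKR04}, and Blais~\cite{Bla09} achieved $O(k\log k+k/\eps)$ queries. Blais, Weinstein and Yoshida~\cite{BWY15} shortened his analysis by invoking a theorem on intersecting families~\cite{DS05,Fri08}. That route is followed in \cite[Theorem 7.1]{ABGS26}, which gives a one-sided tester with $\tO((k\log k)/\eps)$ queries for $\eta<\min\{\eps/(16k^2),O(1/(k^2\log^2k))\}$.

\begin{theo}[see Theorem~\ref{thm:junta}]\label{thm:junta-intro}
Suppose $\tau\le\eps/4$ and $\eta\le\eps/(16k)$. Given $\eta$-approximate query access to an $(M,\tau)$-bounded function, $\cJ_k$ can be tested with one-sided error using $\tO(kM/\eps)$ queries.
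\end{theo}

\subsection{Lower bounds}

The next theorem accounts for the differences between our hypotheses and those printed in \cite{ABGS26}. It applies to adaptive testers with two-sided error.

\begin{theo}\label{thm:lower}
Let $n>\max\{k,d\}$, and consider any one of the three properties.
\begin{itemize}
\item[(i)] Fix a ball in $\R^n$. No finite number of exact queries suffices to test the functions that vanish in this ball.
\item[(ii)] For functions with $|f|\le M$ everywhere, at least $\frac13\bigl\lfloor\frac{M-2\eta}{\eps-2\eta}\bigr\rfloor$ queries are needed when $\eta<\eps/2$. No finite number suffices when $\eta\ge\eps/2$.
\item[(iii)] For functions with $|f(\bm x)|\le\|\bm x\|_2$ everywhere, $\Omega(\sqrt n/\eps)$ exact queries are needed.
\end{itemize}
\end{theo}

The lower bounds of \cite[Theorem 2.10]{ABGS26} are stated without a boundedness promise, and in that form they follow from (i) when $n>\max\{k,d\}$. Under the promise, Theorem~\ref{thm:sparse-intro} rules out an $\Omega(d)$ bound. We do not revisit the $\Omega(k)$ bound under the promise.

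\subsection*{Discussion}

Table~\ref{tab:comparison} compares the two sets of upper bounds. Ours address several questions raised in \cite{ABGS26}: the constraints on $\eta$, the dependence on $k$ and $d$, one-sided error, and other reference distributions. Two limitations should be kept in mind.
\begin{itemize}
\item Like the theorems of \cite{ABGS26}, ours bound the number of queries. The polynomial tester decides whether some member of the class fits the answers, and we make no claim about the time this takes.
\item That tester places $2k$ queries far from the origin, as the model permits. When $\eta$ is small they can be moved into the unit cube (Remark~\ref{rem:near}).
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{Stated in \cite{ABGS26}} & \multicolumn{2}{c|}{This paper}\\
\hline
Problem & Queries & Bound on $\eta$ & Queries & Bound on $\eta$\\
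\hline
$k$-linearity & $\tO(k\log k+\frac1\eps)$ & $\min\{\eps,O(\min_{f(\bm e_i)\ne0}\frac{|f(\bm e_i)|}{(nk)^2})\}$ & $2k+O(\frac1\eps)$ & $\frac\eps3$\\
$k$-sparsity & $\tO(d^5+\frac{d^2}\eps+dk^3)$ & $\min\{\eps,2^{-2^n}\}$ & $2k+O(\frac1\eps)$ & $\frac\eps3$\\
$k$-junta & $\tO(\frac{k\log k}\eps)$ & $\min\{\frac{\eps}{16k^2},O(\frac1{k^2\log^2k})\}$ & $\tO(\frac k\eps)$ & $\frac{\eps}{16k}$\\
\hline
\end{tabular}
\caption{The last two columns take $M=O(1)$ and $\tau\le\eps/8$. With a smaller $\tau$, the constant $1/3$ can be raised to any constant below $1/2$.}
\label{tab:comparison}
\end{table}

\subsection{New Technical Contributions}

\paragraph*{$k$-linearity and $k$-sparsity Tester:}
The plan is testing by learning~\cite{GGR98}. The prime-power evaluation points and the annihilating polynomial come from Ben-Or and Tiwari~\cite{BT88}, whose method is a form of Prony's; see \cite{GLL09} for a numerical version. Evaluating at huge points is also a familiar device in sparse interpolation (see, e.g., \cite{AKP05}). Our contribution is to observe that a late stretch of the Ben-Or--Tiwari sequence makes additive noise harmless. This removes the need for any linearity or low-degree test.

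\paragraph*{$k$-junta Tester:}
Random buckets, binary search over hybrid points, and the use of the Efron--Stein decomposition~\cite{ES81} with low-order influences all follow Blais~\cite{Bla09}. Lemma~\ref{lem:hash} is a version of his main lemma. Viewing influence through a random set is standard in quantum junta testing (see, e.g., \cite{BGY26}). Our contribution here has two parts. First, we prove the main lemma by one second-moment computation, with no case analysis. The computation compares each bucket with its heaviest element, a device used for Fourier sparsity by Yaroslavtsev and Zhou~\cite{YZ20}. Second, we keep a list of disjoint relevant blocks, as Liu et al.~\cite{LCS18} do, and shrink these blocks one halving at a time in order to withstand the noise.

\subsection*{Organization of the paper}
Section~\ref{sec:overview} outlines the arguments, and Section~\ref{sec:prelim} relates the $\ell_1$-distance to its truncation. Sections~\ref{sec:sparse} and~\ref{sec:junta}, which are independent of each other, analyze the two testers. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. No proof relies on a result from the works cited above.

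\section{Technical Overview}\label{sec:overview}

\paragraph{Testing $k$-linearity and $k$-sparsity}
We query $2k$ fixed points and $O(1/\eps)$ random points, and accept if some member of the class agrees with all the answers to within $\eta$. At the fixed points every non-constant monomial is enormous. Hence any two sparse polynomials that fit the answers there are almost equal, up to an additive constant. In effect a single candidate remains, and the random points check it.

\paragraph{Testing $k$-juntas}
We hash the coordinates into $r=\mathrm{poly}(k/\eps)$ buckets. If $f$ is far from $\cJ_k$, then resampling the coordinates outside any $k$ buckets changes $f$ by $\Omega(\eps)$ with probability $\Omega(\eps)$. A binary search over all the buckets could dilute this change by a factor of $r$ and lose it in the noise. So we search over at most $2k+1$ groups of buckets at a time. Each successful search finds a new relevant group or halves an old one, and $k+1$ disjoint relevant groups prove that $f\notin\cJ_k$.

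\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\bm x^{\bm\alpha}=\prod_ix_i^{\alpha_i}$, and $\bm e_i$ for the $i$th unit vector. For $S\subseteq[n]$, the complement of $S$ is $\overline S$, and $\bm x_S\bm y_{\overline S}$ is the point that agrees with $\bm x$ on $S$ and with $\bm y$ elsewhere.

\begin{defi}[Truncated distance]
Let $\tdist(f,g)\triangleq\E_{\bm x\sim\gamma}\min\{|f(\bm x)-g(\bm x)|,1\}$, and let $\tdist(f,\cP)\triangleq\inf_{g\in\cP}\tdist(f,g)$.
\end{defi}

Both testers are analyzed for $\tdist$ and for arbitrary $f$. Boundedness enters only through the following observation, in which $g^\circ\triangleq\max\{-M,\min\{g,M\}\}$.

\begin{obs}\label{obs:clip}
Let $f$ be $(M,\tau)$-bounded, let $g$ be any function, and put $D=2M\cdot\tdist\bigl(\frac f{2M},\frac g{2M}\bigr)$. Then $\dist(f,g^\circ)\le D+\tau$. If $g$ is also $(M,\tau)$-bounded, then $\dist(f,g)\le D+2\tau$.
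\end{obs}

\begin{proof}
Pointwise $|f^\circ-g^\circ|\le\min\{|f-g|,2M\}$, so $\dist(f^\circ,g^\circ)\le D$. A function $h$ is $(M,\tau)$-bounded exactly when $\dist(h,h^\circ)\le\tau$. Both claims now follow from the triangle inequality.
\end{proof}

\section{\texorpdfstring{$k$}{k}-linearity and \texorpdfstring{$k$}{k}-Sparse Low Degree Testing}\label{sec:sparse}

One tester serves every subclass of $\cP_{k,d}$.

\begin{theo}[Generalization of Theorems~\ref{thm:lin-intro} and~\ref{thm:sparse-intro}]\label{thm:sparse}
Let $\cP\subseteq\cP_{k,d}$ and $0\le2\eta<\eps\le1$. Given $\eta$-approximate query access to any $f:\R^n\to\R$, Algorithm~\ref{alg:sparse} makes $2k+\lceil12/(\eps-2\eta)\rceil$ non-adaptive queries and satisfies:
\begin{itemize}
\item \textsc{Completeness:} If $f\in\cP$, it always accepts.
\item \textsc{Soundness:} If $\tdist(f,\cP)\ge\eps$, it rejects with probability at least $2/3$.
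\end{itemize}
\end{theo}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Sparse-Fit}}\label{alg:sparse}
Set $\delta=(\eps-2\eta)/6$. Choose $R\ge1$ such that $Q=[-R,R]^n$ has $\gamma(Q)\ge1-\delta$.\;
Query the $2k$ points of the set $Z$ given by Lemma~\ref{lem:points}.\;
Query $\lceil2/\delta\rceil$ independent samples from $\mu$, the measure $\gamma$ conditioned on $Q$.\;
\textsc{Accept} if some $g\in\cP$ is within $\eta$ of all the answers. Otherwise \textsc{Reject}.\;
\end{algorithm}

\begin{lem}\label{lem:points}
For all $R\ge1$ and $\delta>0$ there is a set $Z$ of $2k$ points with the following property. If $q\in\cP_{2k,d}$ and $|q|\le2$ on $Z$, then $|q-q(\bm 0)|\le\delta$ on $[-R,R]^n$.
\end{lem}

\begin{proof}
Let $p_1<\dots<p_n$ be the first $n$ primes, and let $L=p_n^d+1$. Choose an integer $T\ge0$ with $2^T\ge4kL^{2k}R^d/\delta$. Let $Z$ consist of the points
\[
\bm z_j=(p_1^{T+j},\dots,p_n^{T+j}),\qquad 0\le j<2k .
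\]
Write $q=\sum_i c_i\bm x^{\bm\alpha_i}$ with at most $2k$ distinct monomials, and let $m_i$ be the value of $\bm x^{\bm\alpha_i}$ at $(p_1,\dots,p_n)$. Then $q(\bm z_j)=\sum_ic_im_i^{T+j}$. By unique factorization, the $m_i$ are distinct integers in $[1,L-1]$.

Fix $i$ with $\bm\alpha_i\ne\bm 0$, so that $m_i\ge2$. Expand $\Lambda(t)\triangleq\prod_{l\ne i}(t-m_l)=\sum_{j<2k}\lambda_jt^j$. Then $\sum_j|\lambda_j|\le L^{2k}$, $|\Lambda(m_i)|\ge1$, and
\begin{equation}\label{eq:prony}
\sum_{j<2k}\lambda_j\,q(\bm z_j)=\sum_lc_lm_l^T\Lambda(m_l)=c_im_i^T\Lambda(m_i).
\end{equation}
Hence $|c_i|\le2L^{2k}2^{-T}\le\delta/(2kR^d)$. There are at most $2k$ non-constant monomials, and each has absolute value at most $R^d$ on the cube. The lemma follows.
\end{proof}

\subsection{Analysis of the tester}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\textbf{Completeness:} If $f\in\cP$, then $g=f$ is within $\eta$ of all the answers.

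\textbf{Soundness:} Let $\cC$ be the set of $g\in\cP$ with $|f-g|\le2\eta$ on $Z$. This set does not depend on the samples, and it contains any $g$ that makes the algorithm accept. If $\cC$ is empty we are done, so fix $h\in\cC$. Every $g\in\cC$ has $|g-h|\le4\eta\le2$ on $Z$. By Lemma~\ref{lem:points}, there is a constant $c_g$ with
\begin{equation}\label{eq:shift}
|g-h-c_g|\le\delta\quad\text{on }Q .
\end{equation}

Put $u=f-h$, and choose quantiles $a$ and $b$ of $u$ such that
\[
\mu(u<a)\le\delta\le\mu(u\le a),\qquad \mu(u>b)\le\delta\le\mu(u\ge b).
\]
With probability at least $1-2(1-\delta)^{2/\delta}\ge1-2e^{-2}>2/3$, some sample has $u\le a$ and some sample has $u\ge b$. We claim that the algorithm then rejects.

Suppose instead that it accepts because of $g$. At every sample $|f-g|\le2\eta$, and so $|u-c_g|\le2\eta+\delta$ by \eqref{eq:shift}. The two samples above give
\[
a\ge c_g-2\eta-\delta\qquad\text{and}\qquad b\le c_g+2\eta+\delta .
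\]
Using \eqref{eq:shift} again, we get $|f-g|\le2\eta+2\delta$ at every point of $Q$ where $a\le u\le b$. These points have Gaussian measure at least $(1-\delta)(1-2\delta)\ge1-3\delta$. Therefore $\tdist(f,g)\le2\eta+5\delta<\eps$, a contradiction.

\textbf{Query complexity:} There are $2k+\lceil2/\delta\rceil$ query points, all chosen in advance.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lin-intro} and~\ref{thm:sparse-intro}]
Note that $k$-linear functions lie in $\cP_{k,1}$. Let $\cP$ consist of the functions $g/(2M)$, where $g$ ranges over the $(M,\tau)$-bounded members of the class being tested. If $f$ is in the class, then $f/(2M)\in\cP$. If $f$ is $\eps$-far from it, then $\tdist(f/(2M),\cP)\ge(\eps-2\tau)/(2M)$ by Observation~\ref{obs:clip}. Apply Theorem~\ref{thm:sparse} to $f/(2M)$, with this distance and with error $\eta/(2M)$.
\end{proof}

\begin{rem}\label{rem:near}
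If $8kL^{4k}R^d\eta\le\delta$, one may instead take $\bm z_j=p_n^{-2k}(p_1^j,\dots,p_n^j)\in[0,1]^n$. The factor $m_i^T$ in \eqref{eq:prony} becomes $p_n^{-2k\|\bm\alpha_i\|_1}\ge L^{-2k}$. So $|q|\le4\eta$ on $Z$ gives $|c_i|\le4\eta L^{4k}$, and \eqref{eq:shift} still holds. For fixed $k,d,\eps$, this asks only that $\eta$ be inverse polynomial in $n$.
\end{rem}

\section{\texorpdfstring{$k$}{k}-Junta Testing}\label{sec:junta}

\begin{theo}[Generalization of Theorem~\ref{thm:junta-intro}]\label{thm:junta}
Let $0<\eps\le1$ and $\eta\le\eps/(12k)$. Given $\eta$-approximate query access to any $f:\R^n\to\R$, Algorithm~\ref{alg:junta} makes $O\bigl(k\log(2k/\eps)\,(1/\eps+\log k)\bigr)$ queries and satisfies:
\begin{itemize}
\item \textsc{Completeness:} If $f\in\cJ_k$, it always accepts.
\item \textsc{Soundness:} If $\tdist(f,\cJ_k)\ge\eps$, it rejects with probability at least $2/3$.
\end{itemize}
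\end{theo}

The \emph{buckets} of a map $\pi:[n]\to[r]$ are the sets $\pi^{-1}(b)$. By the \emph{halves} of a set we mean the two parts of some fixed partition of it whose sizes differ by at most one.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Junta-Halving}}\label{alg:junta}
Set $\ell=\lceil\log_2(216(k+1)^3/\eps^2)\rceil$, $r=2^\ell$ and $N=k(\ell+1)+1$.\;
Choose $\pi:[n]\to[r]$ uniformly at random. Start with an empty family $\cW$ of subsets of $[r]$.\;
\For{$\lceil36N/\eps\rceil$ rounds}{
Let $A_1,\dots,A_m$ list the two halves of each member of $\cW$ of size at least $2$, together with the remainder $[r]\setminus\bigcup\cW$ if it is non-empty.\;
Draw $\bm x,\bm y\sim\gamma$. For $0\le j\le m$, let $\bm z_j$ agree with $\bm x$ on $\pi^{-1}(A_1\cup\dots\cup A_j)$ and with $\bm y$ elsewhere.\;
\If{$|\tf(\bm z_m)-\tf(\bm z_0)|>2\eta m$}{
Find by bisection an index $j$ with $|\tf(\bm z_j)-\tf(\bm z_{j-1})|>2\eta$.\;
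If $A_j$ is a half of some $W\in\cW$, replace $W$ by $A_j$. Otherwise add $A_j$ to $\cW$.\;
If $|\cW|>k$, \textsc{Reject}.\;
}
}
\textsc{Accept}.\;
\end{algorithm}

The bisection maintains indices $a<b$ with $|\tf(\bm z_b)-\tf(\bm z_a)|>2\eta(b-a)$, starting from $0$ and $m$. Once the middle index is queried, the triangle inequality shows that one of the two subintervals has the same property. So $j$ is found with at most $\lceil\log_2m\rceil$ further queries.

The analysis uses a truncated notion of influence.

\begin{defi}[Influence]
For $S\subseteq[n]$, let $\infl_f(S)\triangleq\E_{\bm x,\bm y\sim\gamma}\min\{|f(\bm y)-f(\bm x_S\bm y_{\overline S})|,1\}$.
\end{defi}

\begin{lem}\label{lem:set}
For every $f$ there is a random set $U\subseteq[n]$ such that $\infl_f(S)=\Pr[U\cap S\ne\emptyset]$ for all $S\subseteq[n]$.
\end{lem}

\begin{proof}
Let $F(\bm x,t)$ be the indicator of $f(\bm x)\le t\le f(\bm x)+1$. This is a unit vector in $L^2(\gamma\times dt)$, and
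\[
\int_\R F(\bm x,t)F(\bm y,t)\,dt=1-\min\{|f(\bm x)-f(\bm y)|,1\}.
\]
Let $E_i$ be the operator that averages over $x_i$. The $E_i$ are commuting orthogonal projections. Hence the vectors $F_V\triangleq\prod_{i\in V}(\mathrm{Id}-E_i)\prod_{i\notin V}E_i\,F$, for $V\subseteq[n]$, are pairwise orthogonal and sum to $F$. Define $U$ by $\Pr[U=V]=\|F_V\|^2$. The operator $E_S\triangleq\prod_{i\in S}E_i$ fixes $F_V$ if $V\cap S=\emptyset$, and sends it to $0$ otherwise. Thus $1-\infl_f(S)=\langle F,E_SF\rangle=\Pr[U\cap S=\emptyset]$.
\end{proof}

\begin{lem}\label{lem:hash}
Suppose $\tdist(f,\cJ_k)\ge\eps$ and $r\ge216(k+1)^3/\eps^2$. With probability at least $5/6$ over $\pi$, every union $S$ of at most $k$ buckets has $\infl_f(\overline S)\ge5\eps/6$.
\end{lem}

\begin{proof}
Take $U$ from Lemma~\ref{lem:set}. Let $U'$ consist of the $k+1$ smallest elements of $U$, or all of $U$ if it has fewer. If $|J|\le k$, then $\bm y\mapsto f(\bm x_{\overline J}\bm y_J)$ is a $k$-junta for each $\bm x$, and so
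\begin{equation}\label{eq:escape}
\Pr[U'\not\subseteq J]=\Pr[U\not\subseteq J]=\infl_f(\overline J)\ge\eps .
\end{equation}

Give coordinate $i$ the weight $w_i=\Pr[i\in U']$, so that $\sum_iw_i\le k+1$. In each non-empty bucket, call one coordinate of largest weight the \emph{leader}. Let $\rho_b$ be the total weight of the non-leaders in bucket $b$. For every $i$ in this bucket, the other coordinates of the bucket weigh at least $\rho_b$ in total. Therefore
\[
\sum_b\rho_b^2\;\le\;\sum_iw_i\,\rho_{\pi(i)}\;\le\sum_{i\ne j:\ \pi(i)=\pi(j)}w_iw_j ,
\]
where the last sum is over ordered pairs. Its expectation is at most $(k+1)^2/r$. By Markov's inequality, with probability at least $5/6$ we have $\sum_b\rho_b^2\le6(k+1)^2/r\le\eps^2/(36k)$.

Suppose this holds. Let $S$ be a union of at most $k$ buckets, and let $J$ be the set of their leaders. By Cauchy--Schwarz, $S\setminus J$ has weight at most $\eps/6$. If $U'\not\subseteq J$, then $U$ meets $\overline S$ or $U'$ meets $S\setminus J$. So \eqref{eq:escape} gives $\eps\le\infl_f(\overline S)+\eps/6$.
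\end{proof}

\subsection{Proof of correctness of the tester}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
The members of $\cW$ are always pairwise disjoint. At the start of a round $|\cW|\le k$, so $m\le2k+1$. Call a round \emph{successful} if it changes $\cW$. A member of $\cW$ is added once and then halved at most $\ell$ times. So the algorithm rejects at the $N$th successful round at the latest.

\textbf{Completeness:} Let $f$ be determined by the coordinates in $J$, where $|J|\le k$. When $A_j$ enters $\cW$, the answers at $\bm z_{j-1}$ and $\bm z_j$ differ by more than $2\eta$, so $f(\bm z_{j-1})\ne f(\bm z_j)$. These points differ only on $\pi^{-1}(A_j)$, so $A_j$ meets $\pi(J)$. By disjointness, $|\cW|$ never exceeds $k$.

\textbf{Soundness:} Fix a map $\pi$ for which the conclusion of Lemma~\ref{lem:hash} holds, and condition on the history before some round. The sets $A_1,\dots,A_m$ cover all of $[r]$ except the singleton members of $\cW$. Thus $\bm z_0=\bm y$ and $\bm z_m=\bm x_{\overline S}\bm y_S$, where $S$ is a union of at most $k$ buckets. It follows that
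\[
\Pr\bigl[|f(\bm z_m)-f(\bm z_0)|>2\eps/3\bigr]\ge\infl_f(\overline S)-2\eps/3\ge\eps/6 .
\]
This event makes the round successful, because $2\eps/3-2\eta\ge(8k-2)\eta\ge2\eta m$. If the loop had no limit, the expected number of rounds until rejection would therefore be at most $6N/\eps$. By Markov's inequality, $\lceil36N/\eps\rceil$ rounds suffice with probability at least $5/6$. Taking the choice of $\pi$ into account, the algorithm rejects with probability at least $(5/6)^2>2/3$.

\textbf{Query complexity:} The total is at most $2\lceil36N/\eps\rceil+N\lceil\log_2(2k+1)\rceil$, and $N=O(k\log(2k/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta-intro}]
If $g$ is a $k$-junta, then so are $g^\circ$ and all multiples of $g$. So if $f$ is $\eps$-far from $\cJ_k$, Observation~\ref{obs:clip} gives $\tdist(f/(2M),\cJ_k)\ge(\eps-\tau)/(2M)\ge\eps'$, where $\eps'=3\eps/(8M)$. Queries to $f/(2M)$ have error $\eta/(2M)\le\eps'/(12k)$, so Theorem~\ref{thm:junta} applies.
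\end{proof}

\section{Lower Bounds}\label{sec:lower}

All three parts of Theorem~\ref{thm:lower} come from one construction. It adapts the hidden-spike example with which \cite[Section 1]{ABGS26} motivates the boundedness assumption.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\chi(\bm x)=\prod_{i=1}^n\operatorname{sgn}(x_i)$, with $\operatorname{sgn}(0)=0$. Since $n>\max\{k,d\}$, each $k$-junta and each monomial of degree at most $d$ ignores some variable. Hence $\E[\chi g]=0$ for every integrable $g$ in the class. For integrable $f$ this gives $\dist(f,g)\ge\E[\chi f]$. The same bound holds when $g$ is not integrable, as the distance is then infinite.

Take a Borel set $X\subseteq\R^n$, a height $H>0$ and an integer $N\ge1$ with $2\eta+H\gamma(X)/N\ge\eps$. Split $X$ into sets $X_1,\dots,X_N$ of equal measure, and put
\[
f_j=\chi\cdot(2\eta+H\,\mathbf 1_{X_j}).
\]
Each $f_j$ is $\eps$-far from the class, while the zero function belongs to it. Answer queries to the zero function by $\eta\chi$, and queries to $f_j$ by $f_j-\eta\chi$. Both oracles are $\eta$-approximate, and they agree outside $X_j$. When a tester with $q$ queries runs on the first oracle, there is some $j$ such that it queries $X_j$ with probability at most $q/N$. Its acceptance probabilities for $0$ and $f_j$ then differ by at most $q/N$. So $q\ge N/3$. It remains to choose the parameters.
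\begin{itemize}
\item[(i)] Take $\eta=0$, let $X$ be the complement of the ball, let $N$ be arbitrary, and set $H=\eps N/\gamma(X)$.
\item[(ii)] Take $X=\R^n$ and $H=M-2\eta$. If $\eta<\eps/2$, let $N=\lfloor H/(\eps-2\eta)\rfloor$. If $\eta=\eps/2$, every $N$ is allowed. A larger $\eta$ only makes testing harder.
\item[(iii)] Take $\eta=0$, $H=\sqrt n/2$, $X=\{\bm x:\|\bm x\|_2\ge H\}$ and $N=\lfloor H\gamma(X)/\eps\rfloor$. The measure $\gamma(X)$ is positive and tends to $1$ as $n$ grows, so it is bounded below by an absolute constant.\qedhere
\end{itemize}
\end{proof}

\begin{rem}
Exact answers are valid for every $\eta>0$, so no upper bound on $\eta$ avoids part (i). This includes the bound in terms of $|f(\bm e_i)|$ in \cite[Theorem 5.1]{ABGS26}. Adding $x_1$ to all the functions and oracles leaves the argument intact, and the only non-zero value $f(\bm e_i)$ is then $f(\bm e_1)=1$.
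\end{rem}

\end{document}
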